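\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{The Possible Shapes of the Sum-Rate Function in Separate Encoding of Bounded Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which functions of the distortion levels can be the minimum sum-rate of a multi-user source-coding problem, for memoryless sources in the unit cube and mean-square distortions of at most $1/12$. When resolution is measured in bits, the sum-rate of $K$ users is within $3K$ bits of a function that vanishes at the origin and is nondecreasing, submodular and $1$-Lipschitz in each variable. Our main result is the converse for two users: every such function is within $75$ bits of the sum-rate of a single source, at all resolutions simultaneously. For three users, we prove the converse with an error that is sublinear in the largest resolution. For four or more users, a linear error can be unavoidable. The sources that we construct may be singular, but on any bounded range of resolutions they can be given a bounded density. The same statements hold for the sum-rate of dithered quantization followed by Slepian-Wolf coding.

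\medskip
\noindent{\bf Index Terms: Multi-terminal source coding, sum-rate, dithered quantization, submodularity, information inequalities.}
\end{abstract}

\section{Introduction}
Suppose that each of several terminals compresses one component of a correlated source, and that a common decoder must reproduce component $i$ with mean-square error at most $D_i$. The least total rate that allows this is a function of $(D_1,\ldots,D_K)$, and few examples of this function are known. The lossless problem was solved by Slepian and Wolf \cite{SW}. Zamir and Berger \cite{ZB} found the high-resolution limit for sources of finite differential entropy, and Wagner, Tavildar and Viswanath \cite{WTV} solved the case of two Gaussian sources.

More is known if an additive constant is tolerated. Ziv \cite{Ziv} proved that a dithered uniform quantizer with entropy coding loses at most $0.754$ bits per sample, whatever the source, and Zamir \cite{Zamir} gave a source-independent bound on the loss in the Wyner-Ziv problem. Reani and Merhav \cite{RM} combined dithered quantizers with Slepian-Wolf coding, and bounded the excess sum-rate by $0.754$ bits per user. Up to a constant, their result determines the sum-rate function of any given pair of sources.

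In this paper, we study the inverse problem at the same precision: given a function, is it the sum-rate function of some source? For one user the answer is elementary. A number whose binary digits are fair coins at selected positions, and zero elsewhere, realizes any curve that starts at zero and has slope between $0$ and $1$ in the variable $\frac12\log(1/D)$. Related single-user results are those of Kawabata and Dembo \cite{KD} on the rate-distortion dimension, and of Vereshchagin and Vit\'anyi \cite{VV} on the shapes of rate-distortion curves of individual strings. We know of no earlier treatment of the multi-user question. Its closest relative is the description of entropy vectors, where Shannon's inequalities give the closure for three variables \cite{ZY97} but not for four \cite{ZY98}. Here, however, even two users give rise to infinitely many variables, one for each user and resolution, and we want an error that stays bounded over all of them.

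We show that for two users with values in $[0,1)$, submodularity is the only constraint beyond those seen for one user, up to an absolute constant. For example, there is a pair of uniformly distributed sources whose minimum sum-rate is
\begin{equation}
\tfrac12\sqrt{\log^2(1/D_1)+\log^2(1/D_2)}+O(1)
\label{euclid}
\end{equation}
for all $D_1,D_2\le 1/12$. The obvious construction, in which certain digits of one source are copies of certain digits of the other, cannot give a bounded error for all functions, because of Schmidt's theorem on irregularities of distribution \cite{Schmidt}. We let each source choose what to copy at random, using its own earlier digits as the random seed, so that the choice adds no entropy. The proof borrows the rounding of two orderings through a matching from Knuth \cite{Knuth}, and the interval algorithm from Han and Hoshi \cite{HH}.

For three users, we show that the same constraints are sufficient to first order. This rests on a known realizability property of three flags of subspaces \cite{SSV,EL,BV}. We do not know whether the error can be made bounded in this case. For four users, the Zhang-Yeung inequality \cite{ZY98} gives a further constraint already at first order.

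Section 2 sets up the problem and derives the two-user characterization from a lemma on pairs of coin sequences. Section 3 proves that lemma. Section 4 treats three or more users.

\section{Problem Formulation and Basic Results}
Logarithms are to the base $2$, and $\N=\{0,1,2,\ldots\}$. We write $A^s$ for $(A_1,\ldots,A_s)$. For vectors, the maximum $\vee$, the minimum $\wedge$ and rounding act coordinatewise, $e_i$ is the $i$th unit vector, and $|t|=\max_i t_i$.

A \emph{source} is a memoryless source whose generic letter $(X_1,\ldots,X_K)$ has an arbitrary distribution on $[0,1)^K$. Other bounded alphabets reduce to this one by shifting and scaling. Encoder $i$ maps $n$ samples of $X_i$ to one of $M_i$ messages, and the decoder sees all $K$ messages. A rate vector $(R_1,\ldots,R_K)$ is achievable at distortions $(D_1,\ldots,D_K)$ if, for every $\delta>0$ and all large $n$, some code has $\frac1n\log M_i\le R_i+\delta$ and per-sample mean-square error at most $D_i+\delta$ for every $i$. We parametrize the distortions by \emph{resolutions} $t\in[0,\infty)^K$:
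\begin{equation}
D_i=4^{-t_i}/12 .
\end{equation}
The least achievable value of $R_1+\cdots+R_K$ is denoted by $R^*(t)$.

In the dithered scheme of \cite{RM}, user $i$ forms $Y_i=\mathcal{Q}_i(X_i+Z_i)$. Here $\mathcal{Q}_i$ is the uniform quantizer of step $2^{-t_i}$, and the dithers $Z_i$ are uniform over one cell and independent of each other and of the source. The Slepian-Wolf sum-rate of this scheme is
\begin{equation}
R(t)=H(Y_1,\ldots,Y_K|Z_1,\ldots,Z_K).
\end{equation}

We call $f:[0,\infty)^K\to\mathbb{R}$ a \emph{profile} if, for all $t,t',i$ and $\delta\ge0$,
\begin{subequations}
\label{profile}
\begin{gather}
f(0)=0,\\
0\le f(t+\delta e_i)-f(t)\le\delta,\\
f(t\vee t')+f(t\wedge t')\le f(t)+f(t').
\end{gather}
\end{subequations}
The last condition is submodularity. On an integer grid, it is enough to check it on unit squares.

Every source has a natural profile. Expand each $X_i$ in binary, using the expansion with infinitely many zeros. For $t\in\N^K$, let $h(t)$ be the joint entropy of the first $t_i$ digits of $X_i$, $i=1,\ldots,K$. By Shannon's inequalities, $h$ satisfies (\ref{profile}) on $\N^K$. The extension $h(t)=\E\,h(\lfloor t+V\rfloor)$, with $V$ uniform on $[0,1)^K$, is then a profile.

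Our first statement is the necessary condition. It is a variant of the argument of \cite{Ziv,RM}, with nested quantizers in place of dithered ones.

\begin{theorem}
\label{nec}
For every source and every $t$, both $R^*(t)$ and $R(t)$ lie in the interval
\begin{equation}
\big[\,h(\lfloor t\rfloor)-2K,\ h(\lceil t\rceil)+K\,\big].
\label{sandwich}
\end{equation}
In particular, both are within $3K$ bits of the profile $h$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{nec}]
Since $R^*$ is nondecreasing, we may take $t\in\N^K$ when bounding it. Let the users send their first $t_i+1$ digits by Slepian-Wolf coding, at sum-rate at most $h(t)+K$. The midpoint of the decoded interval has squared error at most $4^{-t_i}/16<D_i$. The source is bounded, so decoding errors of vanishing probability add vanishing distortion. This gives the upper bound.

For the lower bound, take any code. Let $\hat X_{i,k}$ be the reproduction of the $k$th sample $X_{i,k}$ of user $i$, and put $J_{i,k}=\lfloor2^{t_i}X_{i,k}\rfloor$. Then
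\begin{equation}
nh(t)\le\sum_i\log M_i+\sum_{i,k}H(J_{i,k}|\hat X_{i,k}).
\end{equation}
Let $V$ be uniform on $[0,1)$ and independent of everything else. The entropy $H(J_{i,k}|\hat X_{i,k})$ equals the conditional differential entropy of $J_{i,k}+V-2^{t_i}\hat X_{i,k}$. By Minkowski's inequality, the second moment of this variable, averaged over $k$, is at most
\[
\tfrac1{12}+\Big(\tfrac12+\sqrt{\tfrac1{12}+4^{t_i}\delta}\Big)^2,
\]
which is below $0.71$ for small $\delta$. The Gaussian maximum-entropy bound and Jensen's inequality now give
\[
\frac1n\sum_kH(J_{i,k}|\hat X_{i,k})\le\tfrac12\log(2\pi e\cdot0.71)<2 .
\]
Hence $h(t)\le R^*(t)+2K$.

Finally, let $t$ be arbitrary and fix the dithers. A dyadic interval of length $2^{-\lceil t_i\rceil}$ meets at most two cells of the shifted quantizer, and each such cell meets at most two dyadic intervals of length $2^{-\lfloor t_i\rfloor}$. Therefore $h(\lfloor t\rfloor)-K\le R(t)\le h(\lceil t\rceil)+K$.
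\end{proof}

The main result is that, for two users, Theorem \ref{nec} has a converse.

\begin{theorem}
\label{two}
Let $K=2$. For every profile $f$ there is a source such that
\begin{equation}
f(t)-8\le R^*(t)\le f(t)+75\qquad\text{for all }t\in[0,\infty)^2.
\end{equation}
The same source satisfies these bounds with $R$ in place of $R^*$. If $f(s,0)=f(0,s)=s$ for all $s$, then $X_1$ and $X_2$ are each uniform on $[0,1)$.
\end{theorem}

Thus a function is at bounded distance from the sum-rate function of some two-user source if and only if it is at bounded distance from a profile. We have not optimized the constants. For $1\le p\le\infty$, the norm $\|t\|_p$ is a profile. Independent uniform sources give $p=1$, identical ones give $p=\infty$, and the theorem supplies all the values in between. The case $p=2$ is (\ref{euclid}).

Theorem \ref{two} follows from the next lemma, which is proved in Section 3. For a measure $\nu$ on $(0,\infty)^2$, we write $\nu(u,v)$ for $\nu((0,u]\times(0,v])$.

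\begin{lemma}
\label{coins}
Let $\nu$ be a measure on $(0,\infty)^2$ whose two marginals have densities bounded by $1$. There are jointly distributed sequences $A$ and $B$, each consisting of independent fair bits, such that
\begin{equation}
\nu(u,v)-71\le I(A^u;B^v)\le\nu(u,v)\qquad\text{for all }u,v\in\N.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{two}]
Put $a(r)=f(r,0)$ and $b(s)=f(0,s)$. For integers $r,s\ge1$, let
\[
\mu(r,s)=f(r-1,s)+f(r,s-1)-f(r-1,s-1)-f(r,s)\ge0 .
\]
Telescoping and monotonicity give
\[
\sum_s\mu(r,s)\le a(r)-a(r-1),\qquad \sum_r\mu(r,s)\le b(s)-b(s-1).
\]
Spread the mass $\mu(r,s)$ uniformly over $(a(r-1),a(r)]\times(b(s-1),b(s)]$. This mass is zero whenever the rectangle is empty. The resulting measure $\nu$ satisfies the hypothesis of Lemma \ref{coins}, and for $r,s\in\N$,
\[
f(r,s)=g(a(r),b(s)),\qquad\text{where } g(u,v)=u+v-\nu(u,v).
\]
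The function $g$ is nondecreasing and $1$-Lipschitz in each variable.

Take $A$ and $B$ from the lemma. Let the $r$th digit of $X_1$ be $A_{\lfloor a(r)\rfloor}$ if $\lfloor a(r)\rfloor>\lfloor a(r-1)\rfloor$, and zero otherwise. Define $X_2$ in the same way from $B$ and $b$. Both digit sequences almost surely contain infinitely many zeros. No bit is skipped, because the increments of $a$ and $b$ are at most $1$. With $u=\lfloor a(r)\rfloor$ and $v=\lfloor b(s)\rfloor$, we obtain
\[
h(r,s)=u+v-I(A^u;B^v)\in[\,g(u,v),\ g(u,v)+71\,].
\]
So $f-2\le h\le f+71$ on $\N^2$. Rounding $t$ changes $f(t)$ by at most $2$, and (\ref{sandwich}) gives the bounds. If $a(s)=b(s)=s$, the digit sequences are $A$ and $B$ themselves, so both marginals are uniform.
\end{proof}

\noindent{\it Remark 1}. The sources in \cite{RM} have densities, whereas ours may be singular. Given an integer $N$, replace all digits after the $N$th by independent fair bits. The new source has a bounded density and the same $h$ on $\{0,\ldots,N\}^K$. Hence the bounds of Theorem \ref{two}, and those of Theorem \ref{three} below, hold on $[0,N]^K$ for a source with a bounded density, with the same constants.

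\medskip
\noindent{\it Remark 2}. A bounded error cannot always be obtained from sources with $h$ integer-valued on $\N^2$. This class includes all sources whose digits are fixed sums modulo $2$ of independent fair bits. Take $f(t)=t_1+t_2-t_1t_2/N$ on $[0,N]^2$, extended by $f(t)=f(t\wedge N)$, and suppose that $|h-f|\le\eta$ on $\{0,\ldots,N\}^2$. By submodularity and integrality, $h(r,0)+h(0,s)-h(r,s)$ counts the points of a finite configuration that lie in $(0,r]\times(0,s]$. This count is within $3\eta$ of $rs/N$. After scaling, we have $m\ge N-3\eta$ points in the unit square, and their number in any box $[0,x]\times[0,y]$ is within $6\eta+2$ of $mxy$. By \cite{Schmidt}, any $m$ points have a deviation of at least a constant times $\log m$ in some such box. Thus $\eta=\Omega(\log N)$.

\section{Constructing Two Sequences with Prescribed $I(A^u;B^v)$}
This section proves Lemma \ref{coins}. We first turn $\nu$ into a random matching between positions of $A$ and positions of $B$. We arrange that the partner of position $s$ can almost always be found from $s-1$ random bits. These bits are then taken from the sequence under construction.

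Let $\ell_{-1}=0$, and for $k\ge0$ let $\ell_k=2^{2^k}$ and $I_k=(\ell_{k-1},\ell_k]$. The \emph{class} of the cell $I_k\times I_l$ is $k-l$, truncated to the range $\{-2,\ldots,2\}$. Let $\nu_c$ be the restriction of $\nu$ to the cells of class $c$. The three middle classes will split into finite blocks, and the two outer classes will have little mass. These are two different reasons why few random bits are needed.

For $c=\pm2$, set $\lambda_c=\nu_c$. For $|c|\le1$, the cells of class $c$ form a sequence $Q_1,Q_2,\ldots$ that increases in both coordinates. Let $m_j=\nu(Q_1\cup\cdots\cup Q_j)$, with $m_0=0$. Define $\lambda_c$ by rescaling $\nu$ on each $Q_j$ to have mass $\lfloor m_j\rfloor-\lfloor m_{j-1}\rfloor$, which is zero if $\nu(Q_j)=0$. If $Q_j$ is the first cell not contained in $(0,u]\times(0,v]$, then this rectangle misses all later cells. So $\nu_c(u,v)-\lambda_c(u,v)$ is a convex combination of the fractional parts of $m_{j-1}$ and $m_j$, and
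\begin{equation}
0\le\nu_c(u,v)-\lambda_c(u,v)\le1\qquad(|c|\le1).
\label{rescale}
\end{equation}
This also holds when one of $u,v$ is infinite.

Next, we cut each $\lambda_c$ into strips of unit mass. The function $u\mapsto\lambda_c(u,\infty)$ is continuous. For each positive integer $i$ that it attains, user 1 has a \emph{slot} $(c,i)$, whose \emph{threshold} $x_{c,i}$ is the first point at which the value $i$ is attained. The slots $(c,j)$ of user 2 and their thresholds $y_{c,j}$ are defined likewise from $v\mapsto\lambda_c(\infty,v)$. With $x_{c,0}=y_{c,0}=0$, let
\begin{equation}
P_c(i,j)=\lambda_c\big((x_{c,i-1},x_{c,i}]\times(y_{c,j-1},y_{c,j}]\big).
\end{equation}
Every row sum and column sum of $P_c$ is at most $1$.

We now give each slot a position. By (\ref{rescale}) and the bound on the marginals of $\nu$, the number of slots of user 1 with thresholds in $(u,u']$ is
\begin{equation}
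\sum_c\big(\lfloor\lambda_c(u',\infty)\rfloor-\lfloor\lambda_c(u,\infty)\rfloor\big)\le u'-u+3+5 .
\label{load}
\end{equation}
Go through the slots of all five classes in increasing order of threshold, and give slot $(c,i)$ the smallest unused integer position $p_{c,i}\ge x_{c,i}$. Let $p\ge0$ be the largest integer below $p_{c,i}$ that is unused at that moment. The slots in positions $p+1,\ldots,p_{c,i}$ all have thresholds in $(p,x_{c,i}]$, so (\ref{load}) yields
\begin{equation}
x_{c,i}\le p_{c,i}\le x_{c,i}+8 .
\label{delay}
\end{equation}
The positions $q_{c,j}$ of the slots of user 2 are defined in the same way and obey the same bounds.

Let
\begin{equation}
\Lambda(u,v)=\sum_c\ \sum_{i:\,p_{c,i}\le u}\ \sum_{j:\,q_{c,j}\le v}P_c(i,j).
\label{Lambda}
\end{equation}
By (\ref{delay}) and (\ref{rescale}), $\Lambda(u,v)\le\sum_c\lambda_c(u,v)\le\nu(u,v)$. For a lower bound, put $u'=(u-8)\vee0$ and $v'=(v-8)\vee0$. The sum (\ref{Lambda}) includes all pairs with $x_{c,i}\le u'$ and $y_{c,j}\le v'$. In each class, their rectangles cover $(0,u']\times(0,v']$ apart from two strips, each of mass less than $1$. Hence $\Lambda(u,v)\ge\nu(u',v')-3-10$. Since $\nu(u',v')\ge\nu(u,v)-16$, we conclude that
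\begin{equation}
\nu(u,v)-29\le\Lambda(u,v)\le\nu(u,v).
\label{ideal}
\end{equation}

We call user 1 the \emph{reader} of the classes $c\ge0$, and user 2 the reader of the classes $c<0$. A matching is allowed to leave slots without a partner.

\begin{lemma}
\label{match}
For each class $c$ there are matchings $\pi_{c,\omega}$, $\omega\in[0,1)$, between the class-$c$ slots of the two users, with the following properties.
\begin{enumerate}
\item The set of $\omega$ for which $\pi_{c,\omega}$ matches $i$ with $j$ has Lebesgue measure $P_c(i,j)$.
\item For a slot of the reader at position $s>20$, the interval $[0,1)$ splits into at most $s^4+2^{0.6s}$ intervals $[\omega',\omega'')$, on each of which the partner of the slot, or the absence of one, is constant.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{match}]
We use the Birkhoff-von Neumann theorem in two standard forms. A doubly stochastic matrix of order $m$ is a convex combination of at most $m^2$ permutation matrices. A finite nonnegative matrix with row and column sums at most $1$ is a convex combination of matrices of matchings. By symmetry, assume that $c\ge0$.

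Let $c\in\{0,1\}$. Every cell has integer $\lambda_c$-mass, so $P_c$ is block diagonal, with one doubly stochastic block for each cell of positive mass. The block of $I_k\times I_l$ has order at most $\ell_k$, and its rows are the slots with thresholds in $I_k$. Decompose it into at most $\ell_k^2$ permutations, and split $[0,1)$ into intervals whose lengths are their weights. Doing this for every block defines $\pi_{c,\omega}$. If a row of this block has position $s>20$, then $k\ge1$ by (\ref{delay}), and $s>\ell_{k-1}=\sqrt{\ell_k}$. Thus $\ell_k^2<s^4$.

Let $c=2$. Consider a slot $i$ with threshold in $I_k$. Necessarily $k\ge2$, and we put $m=\ell_{k-2}$. All the $\lambda_2$-mass with first coordinate at most $\ell_k$ has second coordinate at most $m$. Since $\lambda_2(\infty,v)\le v$, it follows that $i\le m$, and that the first $i$ rows of $P_2$ vanish outside the first $m$ columns. These rows are therefore the mean of a random matching, and any such random matching takes at most $(m+1)^m$ values.

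The laws of these random matchings form a compact set for each $i$. A diagonal argument gives one law for each $i$ such that each is the restriction of the next. Represent these laws by successively finer partitions of $[0,1)$ into intervals, one interval for each atom. This defines $\pi_{2,\omega}$. If slot $i$ has position $s>20$, then $s>\ell_{k-1}=m^2$. As $\log(1+x)\le0.6x$ for $x\ge4$,
\[
(m+1)^m\le(\sqrt s+1)^{\sqrt s}\le2^{0.6s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{coins}]
Let $\alpha_1,\alpha_2,\ldots$ and $\beta_1,\beta_2,\ldots$ be independent fair coins. We define $A$ recursively. Given $A^{s-1}$, let $J_s\subseteq[0,1)$ be the dyadic interval of length $2^{1-s}$ whose binary prefix is $A^{s-1}$. Suppose that $s=p_{c,i}$ for some $c\ge0$, and that slot $i$ has the same partner $j$ in $\pi_{c,\omega}$ for all $\omega\in J_s$. In that case we set $A_s=\beta_{q_{c,j}}$, and say that the pair $(c,i,j)$ is \emph{copied}. In every other case we set $A_s=\alpha_s$.

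The sequence $B$ is defined symmetrically, from its own past and the classes $c<0$. Thus $B_s$ is either $\beta_s$ or a copied coin $\alpha_{p_{c,i}}$.

Which coin is read at step $s$ of $A$ is determined by $A^{s-1}$. Along any binary string, no coin is read twice. Indeed, the intervals $J_s$ are nested, so all the copies made up to step $s$ belong to the matchings $\pi_{c,\omega}$ for a single $\omega\in J_s$, and distinct slots have distinct positions. The event $A^u=a$ therefore prescribes the values of a set $S(a)$ of exactly $u$ coins, and has probability $2^{-u}$. In the same way, $B^v=b$ prescribes the values of a set $T(b)$ of $v$ coins. This shows that each sequence consists of independent fair bits.

The intersection of the two events is either empty or of probability $2^{-|S(a)\cup T(b)|}$. Consequently,
\begin{equation}
I(A^u;B^v)=\E\,|S(A^u)\cap T(B^v)| .
\end{equation}
At a slot of a class that it does not read, a user always takes its own coin. Hence the common coins correspond exactly to the copied pairs with $p_{c,i}\le u$ and $q_{c,j}\le v$. So $I(A^u;B^v)$ is the sum (\ref{Lambda}), with $P_c(i,j)$ replaced by the probability $P'_c(i,j)$ that the pair is copied.

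Consider a slot of the reader at position $s$. The reader's dyadic interval is uniformly distributed over the $2^{s-1}$ possibilities. Thus $P'_c(i,j)$ is the total length of those dyadic intervals throughout which $i$ is matched with $j$, and $P'_c(i,j)\le P_c(i,j)$. The deficit $P_c-P'_c$, summed over the possible partners of the slot, is at most the total length of the dyadic intervals on which the partner is not constant. By Lemma \ref{match}, the deficits of all the slots at which one user is the reader add up to at most
\begin{equation}
20+\sum_{s>20}\big(s^4+2^{0.6s}\big)2^{1-s}<21 .
\end{equation}
Therefore $\Lambda(u,v)-42\le I(A^u;B^v)\le\Lambda(u,v)$, and (\ref{ideal}) gives the lemma.
\end{proof}

\section{Extending the Characterization to More Users}
For three users, every profile is still attained to first order.

\begin{theorem}
\label{three}
Let $K=3$ and let $f$ be a profile.
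\begin{enumerate}
\item[(a)] For every integer $N\ge1$, there is a source with $|R^*(t)-f(t)|\le60N^{2/3}$ for all $t\in[0,N]^3$.
\item[(b)] There is a single source such that, for all $t\in[0,\infty)^3$,
\begin{equation}
|R^*(t)-f(t)|\le C\,\frac{|t|+3}{\log(|t|+3)},
\end{equation}
where $C$ is an absolute constant.
\end{enumerate}
The same sources satisfy these bounds with $R$ in place of $R^*$.
\end{theorem}

We need a fact from linear algebra. In its dual form, for intersections of complete flags, it is the realizability of three-dimensional permutation arrays \cite{SSV,EL}; see also \cite{BV}. Appendix A gives a direct proof of the form used here. A \emph{chain} is a nondecreasing sequence of finite-dimensional subspaces of a binary vector space, starting with the zero subspace at index $0$.

\begin{lemma}
\label{flags}
Let $g:\{0,\ldots,M\}^3\to\N$ be nondecreasing and submodular, with $g(0)=0$. There are chains $(U_i)$, $(V_j)$, $(W_k)$ in a common space such that $\dim(U_i+V_j+W_k)=g(i,j,k)$ for all $i,j,k$.
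\end{lemma}

For three chains indexed by $\N$, we call $G(t)=\dim(U_{t_1}+V_{t_2}+W_{t_3})$ a \emph{rank function}. The next lemma passes from profiles to rank functions, and from rank functions to sources.

\begin{lemma}
\label{round}
Let $f$ be a profile in three variables.
\begin{enumerate}
\item[(a)] If $f(t)=f(t\wedge N)$ for all $t$, where $N\ge1$ is real, then some rank function $G$ satisfies $|G-f|\le12N^{2/3}$ on $\N^3$.
\item[(b)] If a rank function $G$ satisfies $|G(t)-f(t)|\le\varepsilon(|t|)$ on $\N^3$, with $\varepsilon$ nondecreasing, then some source satisfies $|h(t)-f(t)|\le4\varepsilon(|t|)+3$ on $\N^3$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{round}]
(a) Let $L=\lceil N^{2/3}\rceil$ and $M=\lceil N^{1/3}\rceil$. On $\{0,\ldots,M\}^3$, define
\[
p(x)=2M(x_1+x_2+x_3)-x_1x_2-x_1x_3-x_2x_3,\qquad g(x)=\lfloor f(Lx)\rfloor+p(x).
\]
The function $p$ is nondecreasing, takes values in $[0,3M^2]$, and satisfies the submodular inequality on each unit square with slack $1$. The function $\lfloor f(Lx)\rfloor$ violates that inequality by an integer smaller than $2$, if at all. So Lemma \ref{flags} applies to $g$, and $G(t)=g(\lfloor t/L\rfloor\wedge M)$ is a rank function. Since $LM\ge N$, we have $-3L-1\le G-f\le3M^2$, which gives the claim.

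(b) Regard vectors as linear forms in independent fair bits. The entropy of a finite set of forms is the dimension of its span. List a basis of $\bigcup_sU_s$ so that every $U_s$ is spanned by an initial segment. Let the $s$th digit of $X_1$ be the next form in the list if $\lfloor f(se_1)\rfloor>\lfloor f((s-1)e_1)\rfloor$ and the list is not exhausted. Otherwise, let this digit be zero. The forms are independent, so almost surely infinitely many digits are zero.

The first $s$ digits contain an initial segment of the list, whose length differs from $\dim U_s=G(se_1)$ by at most $\varepsilon(s)+1$. Treating the other two users in the same way gives $|h(t)-G(t)|\le3\varepsilon(|t|)+3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
(a) Apply both parts of Lemma \ref{round} to the profile $f(t\wedge N)$. This gives $|h-f|\le48N^{2/3}+3$ on $\{0,\ldots,N\}^3$. Rounding $t$ and applying (\ref{sandwich}) adds at most $9$.

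(b) We write $f$, approximately, as a sum of profiles that each vary over a limited range of scales. For $\theta\ge0$, let $n(\theta)=2^{1.2^\theta}$ and
\[
f_\theta(t)=f\big((t\vee n(\theta))\wedge n(\theta+1)\big)-f\big(n(\theta),n(\theta),n(\theta)\big).
\]
Each $f_\theta$ is a profile, and so is $F_k=\int_k^{k+1}f_\theta\,d\theta$ for $k\in\N$. Suppose that $|t|=n(\tau)$ with $\tau\ge1$. For $\theta\ge\tau$ we have $f_\theta(t)=0$. For $\tau-1\le\theta\le\tau$ we have $|f_\theta(t)-f(t)|\le3n(\theta)$. For smaller $\theta$ we have $0\le f_\theta(t)\le3n(\theta+1)$. Hence
\begin{equation}
\Big|\sum_kF_k(t)-f(t)\Big|\le6\int_0^\tau n(\theta)\,d\theta=\frac6{\ln1.2}\int_2^{|t|}\frac{dx}{\ln x}=O\Big(\frac{|t|}{\log|t|}\Big).
\label{windows}
\end{equation}

The profile $F_k$ depends only on $t\wedge n(k+2)$. By Lemma \ref{round}(a), it is within $12\,n(k+2)^{2/3}=12\,n(k)^{0.96}$ of a rank function $G_k$. Also, $F_k(t)$ does not change when the coordinates of $t$ that are at most $n(k)$ are set to zero. We may therefore replace every subspace of index at most $n(k)$ in the chains of $G_k$ by zero, and keep the same error bound. After this change, $G_k(t)=F_k(t)=0$ for $|t|\le n(k)$.

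Taking direct sums of the chains shows that $G=\sum_kG_k$ is a rank function. For large $|t|$, only $O(\log\log|t|)$ indices $k$ have $n(k)<|t|$, so $G(t)$ differs from $\sum_kF_k(t)$ by $O(|t|^{0.96}\log\log|t|)$. On bounded sets, all these functions are bounded independently of $f$. Together with (\ref{windows}), this gives $|G(t)-f(t)|\le C'(|t|+3)/\log(|t|+3)$ on $\N^3$, with $C'$ absolute. Lemma \ref{round}(b) and (\ref{sandwich}) finish the proof.
\end{proof}

With a fourth user the situation changes, as a direct consequence of \cite{ZY98}. Call a profile \emph{homogeneous} if $f(\gamma t)=\gamma f(t)$ for all $\gamma\ge0$.

\begin{theorem}
\label{four}
Let $K\ge4$. There is a homogeneous profile $f$ such that, for every source and every integer $N\ge1$, some $t\in\{0,N\}^K$ satisfies
\begin{equation}
|R^*(t)-f(t)|\ge N/44-3K .
\end{equation}
The same holds with $R$ in place of $R^*$.
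\end{theorem}

\begin{proof}[Proof of Theorem \ref{four}]
Zhang and Yeung \cite{ZY98} proved that any four finite-valued random variables satisfy
\begin{equation}
2I(\xi_3;\xi_4)\le I(\xi_1;\xi_2)+I(\xi_1;\xi_3,\xi_4)+3I(\xi_3;\xi_4|\xi_1)+I(\xi_3;\xi_4|\xi_2).
\label{ZY}
\end{equation}
When this is written in terms of joint entropies and like terms are collected, the absolute values of the coefficients add up to $22$.

Define $\rho$ on subsets of $\{1,2,3,4\}$ to be $0$ on the empty set, $2$ on singletons, $3$ on pairs other than $\{1,2\}$, and $4$ on all other sets. This standard example is nondecreasing and submodular, with increments at most $2$. Substituting it for the entropies in (\ref{ZY}) gives $2$ on the left and $1$ on the right. Half of its Lov\'asz extension,
\[
f(t)=\frac12\int_0^\infty\rho(\{i\le4:t_i>x\})\,dx,
\]
is a homogeneous profile. Consider the points $t\in\{0,N\}^K$ with $t_i=0$ for $i>4$. The values of $f$ at these points violate (\ref{ZY}) by $N/2$, whereas the values of $h$ satisfy it. Hence $|h-f|\ge N/44$ at one of them, and Theorem \ref{nec} applies.
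\end{proof}

\noindent{\it Remark 3}. These results describe the possible high-resolution limits. If $R^*(\gamma t)/\gamma$ converges for every $t$ as $\gamma\to\infty$, then the limit is a homogeneous profile, by Theorem \ref{nec}. By Theorems \ref{two} and \ref{three}, every homogeneous profile arises in this way when $K$ is $2$ or $3$. By Theorem \ref{four}, this fails for every $K\ge4$.

\section*{Appendix A - Proof of Lemma \ref{flags}}
Let $m=g(M,M,M)$. For $0\le k\le M$, define $\phi_k$ on $\{0,\ldots,M+1\}^2$ by $\phi_k(i,j)=m-g(i,j,k)$ if $i,j\le M$, and $\phi_k(i,j)=0$ otherwise. For a function $\phi$ on this square and $0\le i,j\le M$, write
\[
\Delta\phi(i,j)=\phi(i,j)-\phi(i+1,j)-\phi(i,j+1)+\phi(i+1,j+1).
\]
Submodularity and monotonicity of $g$ give $\Delta\phi_k\ge0$.

Take a binary space $E$ with a basis that contains $\Delta\phi_0(i,j)$ vectors labeled $(i+1,j+1)$, for all $0\le i,j\le M$. Its dimension is $\phi_0(0,0)=m$. Let $U_i$ be spanned by the basis vectors with first label at most $i$, and $V_j$ by those with second label at most $j$. The codimension of $U_i+V_j$ is the number of basis vectors whose labels exceed $(i,j)$ in both coordinates, which is $\phi_0(i,j)$.

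Say that a subspace $W$ \emph{realizes} $\phi$ if $\operatorname{codim}(U_i+V_j+W)=\phi(i,j)$ for all $i,j$. Thus $W_0=0$ realizes $\phi_0$. It remains to enlarge a subspace $W_k$ that realizes $\phi_k$ to one that realizes $\phi_{k+1}$.

The function $d=\phi_k-\phi_{k+1}$ is nonnegative, integer-valued and nonincreasing. For $l=0,\ldots,d(0,0)$, let
\[
\psi_l=\max(\phi_k-l,\ \phi_{k+1}).
\]
This sequence runs from $\phi_k$ to $\phi_{k+1}$, and $\psi_{l-1}-\psi_l$ is the indicator of the downward closed set $\Gamma_l=\{d\ge l\}\subseteq\{0,\ldots,M\}^2$.

We check that $\Delta\psi_l\ge0$. Let $x$ and $y$ be the lowest and highest corners of a unit square, and let $z,z'$ be the other two. If the same term attains the maximum at $z$ and $z'$, the inequality follows from $\Delta\phi_k\ge0$ or $\Delta\phi_{k+1}\ge0$. Otherwise, after exchanging $z$ and $z'$ if necessary,
\begin{align*}
\psi_l(z)+\psi_l(z')&=\phi_{k+1}(z)+\phi_{k+1}(z')+d(z)-l\\
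&\le\phi_{k+1}(x)+\phi_{k+1}(y)+d(x)-l\ \le\ \psi_l(x)+\psi_l(y).
\end{align*}

Suppose now that $W$ realizes $\psi_{l-1}$. Any two chains in a finite-dimensional space admit a common adapted basis, that is, a basis of which each member of either chain is spanned by a subset. Choose such a basis for the images of $(U_i)$ and $(V_j)$ in $E/W$, and label each basis vector by the first indices at which it enters the two chains. Counting codimensions as above shows that exactly $\Delta\psi_{l-1}(i,j)$ vectors have the label $(i+1,j+1)$.

If $(i,j)$ is a maximal element of $\Gamma_l$, then $\Delta\psi_{l-1}(i,j)=\Delta\psi_l(i,j)+1\ge1$. For each maximal element we can therefore pick a basis vector labeled $(i+1,j+1)$. Let $w$ be the sum of the vectors picked. For any $(i,j)$, the vector $w$ lies outside the image of $U_i+V_j$ exactly when one of its summands has a label exceeding $(i,j)$ in both coordinates. This happens exactly when $(i,j)\in\Gamma_l$. Adding a preimage of $w$ to $W$ thus gives a subspace that realizes $\psi_l$. Repeating this step for all $l$ produces $W_{k+1}$, and the lemma follows by induction on $k$. \qed

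\end{document}
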